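\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\bij}{Bij}

\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\tp}{\tilde{p}}

\title{A Two-Point Proof of the Information-Theoretic\\ Characterisation of Equivariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A symmetry of a channel is a redundancy in the relationship between its input and its output, so an optimal compression should be blind to it. Charvin, Catenacci Volpi and Polani made this precise for fully supported finite distributions with uniform output marginal: the channel's equivariances are exactly the pairs of permutations that leave unchanged a solution to their Intertwining Information Bottleneck, when all the mutual information is preserved. Their proof goes through a classification of these solutions. Here, we prove the same theorem without solving the bottleneck problem, by comparing two points at a time. If two points have the same likelihood ratio, averaging their encodings shows that an optimal compression encodes them identically. If they are encoded identically, moving probability mass from one to the other shows that their likelihood ratios agree. The only tools are strict convexity and the data-processing inequality, whose equality case is not needed. The first step holds at every level of compression, and thus also applies to ``soft'' equivariances.
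\end{abstract}

\section{Introduction}

This note is motivated by the question of why compressing a system should reveal its symmetries. The intuition has two sides. Telling apart two configurations that play the same role has a cost and brings no benefit, so a parsimonious description will not do it. Confusing two configurations that play different roles loses something, so a faithful description will not do it either. Our aim is a proof which consists of these two observations alone.

The statement in question is the main theorem of \citet{charvin2023}. Building on the Information Bottleneck (IB) method \citep{tishby2000}, these authors introduced the \emph{Intertwining Information Bottleneck} (IIB), and showed that its solutions characterise the equivariances of a discrete channel. They first identify every solution as a canonical clustering followed by a congruent channel, and then read off the equivariances; altogether, this takes seven lemmas, a proposition, and an auxiliary theorem with its corollary. They later extended the framework to divergences from hierarchical models \citep{charvin2026}.\footnote{The full text of that paper was not available to us, so our comparisons do not cover its proofs.} A shorter route to the classification is suggested by the classic IB, whose solutions at maximal relevance are the minimal sufficient statistics \citep{shamir2010}. But on this route one must still characterise equality in the data-processing inequality \citep{kullback1951}, exhibit an optimal compression, and determine which other compressions have the same cost.

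Here, we show that these steps can all be skipped. Namely, the theorem only asks \emph{when two points are encoded in the same way}, and this can be settled by perturbing the problem at these two points: in one direction we perturb the compression, and in the other one the distribution that it is applied to. Both moves have precedents. Averaging an encoder over equivalent inputs is the method by which \citet{armstrong2026}, developing an observation of \citet{harremoes2007}, shows that IB minimisers factor through sufficient statistics; and \citet{tang2026} average over likelihood-ratio classes in their Chernoff bottleneck. Differentiating the data-processing inequality at a point where it is tight was used, for quantum channels, by \citet{cree2022}. Our contribution is to observe that two-point versions of these moves, each a few lines long, already prove the whole theorem. No result from the papers above is used in the proof.

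\paragraph{Assumptions and notations:} As in \citet{charvin2023}, the sets $\Xcal$ and $\Ycal$ are finite, the distribution $p(X,Y)$ has \emph{full support}, and the bottleneck variable $T$ takes its values in $\Tcal := \mathbb{N}$. We abbreviate $p := p(X,Y)$ and $\tp := p(X)p(Y)$, so that $I(X;Y) = D(p\|\tp)$, where $D$ is the Kullback-Leibler divergence (with natural logarithms). The letters $a,b,z$ stand for points of $\Xcal \times \Ycal$, and $\delta_z$ is the point mass at $z$. We write $C(\mathcal{A},\mathcal{B})$ for the channels from $\mathcal{A}$ to $\mathcal{B}$, and $\bij(\mathcal{A})$ for the permutations of $\mathcal{A}$, which we identify with deterministic channels. Channels are composed in series with $\circ$ and in parallel with $\otimes$. For $\kappa \in C(\Xcal \times \Ycal, \Tcal)$, we call $\kappa_z := \kappa(\cdot|z)$ the \emph{encoding} of $z$; the image of a distribution $P$ is then $\kappa(P) := \sum_z P(z) \kappa_z$.

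\section{Exact equivariances and the two-point argument}
\label{sec:exact}

Let us first recall the two objects that the theorem relates.

\begin{definition} \label{def:equivariance}
A pair $(\sigma,\tau) \in \bij(\Xcal) \times \bij(\Ycal)$ is an (exact) \emph{equivariance} of $p(Y|X)$ when $p(Y|X) \circ \sigma = \tau \circ p(Y|X)$.
\end{definition}

On the side of compression, the IIB problem with parameter $0 \leq \lambda \leq I(X;Y)$ is
\begin{align} \label{eq:iib}
  \argmin_{\substack{\kappa \, \in \, C(\Xcal \times \Ycal, \Tcal) \, : \\ D(\kappa(p) \| \kappa(\tp)) \, = \, \lambda}} I_\kappa(X,Y;T),
\end{align}
where the cost is the mutual information between $(X,Y) \sim p$ and its image $T$ through $\kappa$, i.e.,
\begin{align} \label{eq:cost}
  I_\kappa(X,Y;T) = \sum_z p(z) \, D(\kappa_z \| \kappa(p)).
\end{align}

\begin{theorem}[{\citealp[Theorem 2]{charvin2023}}] \label{th:main}
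Suppose that $p(Y)$ is uniform and that $\kappa$ solves \eqref{eq:iib} with $\lambda = I(X;Y)$. Then, for all $(\sigma,\tau) \in \bij(\Xcal) \times \bij(\Ycal)$,
\begin{align*}
  (\sigma,\tau) \text{ is an equivariance of } p(Y|X) \quad \Leftrightarrow \quad \kappa \circ (\sigma \otimes \tau) = \kappa.
\end{align*}
\end{theorem}

\begin{proof}
The complete argument is in Appendix \ref{apd:proof}.
\end{proof}

Intuitively, the left-hand side says that $(\sigma,\tau)$ preserves the \emph{likelihood ratio}
\begin{align} \label{eq:ratio}
  r(x,y) := \frac{p(x,y)}{\tp(x,y)} = \frac{p(y|x)}{p(y)},
\end{align}
and the right-hand side that it preserves the encodings. So the point is to show that
\begin{align} \label{eq:two_point}
  r(a) = r(b) \quad \Leftrightarrow \quad \kappa_a = \kappa_b .
\end{align}
Now each of these two equalities allows a move which changes neither $\kappa(p)$ nor $\kappa(\tp)$. If the ratios are equal, we may \emph{average the two encodings}; unless they were already equal, this lowers the cost, which optimality forbids. If the encodings are equal, we may \emph{move mass of $\tp$ between the two points}; unless the ratios are equal, this can make the divergence before compression smaller than the divergence after it, which the data-processing inequality forbids.

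Note that at no stage do we need to know what the solutions look like, or what the optimal cost is. For completeness, Appendix \ref{apd:explicit} recovers their explicit form afterwards.

\section{Towards soft equivariances}
\label{sec:soft}

For a solution $\kappa$ to \eqref{eq:iib} with an arbitrary parameter $\lambda$, \citet{charvin2023} call $(\mu,\eta) \in C(\Xcal,\Xcal) \times C(\Ycal,\Ycal)$ a \emph{$(\lambda,\kappa)$-equivariance} when $\kappa \circ (\mu \otimes \eta) = \kappa$. Their classification shows that exact equivariances have this property for $\lambda = I(X;Y)$. As the averaging move does not depend on the value of $\lambda$, we obtain more at no extra cost.

\begin{corollary} \label{cor:soft}
Suppose that $p(Y)$ is uniform. Then every exact equivariance is a $(\lambda,\kappa)$-equivariance, for every $0 \leq \lambda \leq I(X;Y)$ and every corresponding solution $\kappa$ to \eqref{eq:iib}.
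\end{corollary}

\begin{proof}
This is obtained along with Theorem \ref{th:main}, in Appendix \ref{apd:conclusion}.
\end{proof}

Intuitively, a coarser compression may display additional symmetries, but it never breaks the exact ones. This is a counterpart, for the IIB, of the factorisation of IB minimisers in \citet{armstrong2026}. The converse cannot hold for all $\lambda$: for $\lambda = 0$, a constant channel is a solution, and no pair of permutations changes it.

\smallskip

In short, the two implications in the duality between equivariance and compression have separate causes. An IIB solution ignores every equivariance because it is \emph{optimal}, and for $\lambda = I(X;Y)$ it ignores no other pair of permutations because it \emph{loses no divergence}. Each of these can be checked on two points.

\begin{thebibliography}{9}

\bibitem[Armstrong(2026)]{armstrong2026}
Joss Armstrong.
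\newblock Source-side sufficiency for the Information Bottleneck: Exact reduction and finite-block equivalence.
\newblock arXiv:2604.26744, 2026.

\bibitem[Charvin et~al.(2023)]{charvin2023}
Hippolyte Charvin, Nicola Catenacci~Volpi, and Daniel Polani.
\newblock Towards information theory-based discovery of equivariances.
\newblock In \emph{NeurIPS Workshop on Symmetry and Geometry in Neural Representations}, 2023.
\newblock arXiv:2310.16555 (whose numbering we follow).

\bibitem[Charvin et~al.(2026)]{charvin2026}
Hippolyte Charvin, Nicola Catenacci~Volpi, and Daniel Polani.
\newblock An informational parsimony perspective on probabilistic symmetries.
\newblock \emph{Proceedings of Machine Learning Research}, 282:1086--1120, 2026.

\bibitem[Cree and Sorce(2022)]{cree2022}
Sam Cree and Jonathan Sorce.
\newblock Geometric conditions for saturating the data processing inequality.
\newblock \emph{Journal of Physics A: Mathematical and Theoretical}, 55, 2022.

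\bibitem[Harremo{\"e}s and Tishby(2007)]{harremoes2007}
Peter Harremo{\"e}s and Naftali Tishby.
\newblock The information bottleneck revisited or how to choose a good distortion measure.
\newblock In \emph{IEEE International Symposium on Information Theory}, pages 566--570, 2007.

\bibitem[Kullback and Leibler(1951)]{kullback1951}
Solomon Kullback and Richard~A. Leibler.
\newblock On information and sufficiency.
\newblock \emph{Annals of Mathematical Statistics}, 22(1):79--86, 1951.

\bibitem[Shamir et~al.(2010)]{shamir2010}
Ohad Shamir, Sivan Sabato, and Naftali Tishby.
\newblock Learning and generalization with the information bottleneck.
\newblock \emph{Theoretical Computer Science}, 411:2696--2711, 2010.

\bibitem[Tang and Han(2026)]{tang2026}
Dier Tang and Guangyue Han.
\newblock Mutual information constrained Chernoff bottleneck.
\newblock arXiv:2609.37994, 2026.

\bibitem[Tishby et~al.(2000)]{tishby2000}
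Naftali Tishby, Fernando~C. Pereira, and William Bialek.
\newblock The information bottleneck method.
\newblock arXiv:physics/0004057, 2000.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{th:main}}
\label{apd:proof}

We use two textbook facts, whose justifications we recall since $\Tcal$ is infinite.

\paragraph{Strict convexity} For a fixed distribution $Q$ on $\Tcal$, the function $D(\cdot\|Q)$ is strictly convex where it is finite, because each of its terms $u \mapsto u \log (u/Q(t))$, with $Q(t)>0$, is strictly convex. The divergences in \eqref{eq:cost} are indeed finite: $p(z)\kappa_z \leq \kappa(p)$ gives $D(\kappa_z\|\kappa(p)) \leq -\log p(z)$.

\paragraph{Data processing} For any $\kappa \in C(\Xcal \times \Ycal, \Tcal)$ and any fully supported distribution $Q$ on $\Xcal \times \Ycal$, we have $D(\kappa(p)\|\kappa(Q)) \leq D(p\|Q)$. Indeed, with $\rho := \kappa(p)/\kappa(Q)$ on the common support of these two distributions, $\log u \leq u-1$ gives
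\begin{align} \label{eq:dpi}
  D(\kappa(p)\|\kappa(Q)) - D(p\|Q) = \sum_{z,t} p(z)\kappa_z(t) \log \frac{\rho(t) Q(z)}{p(z)} \leq \sum_{z,t} \rho(t) Q(z) \kappa_z(t) - 1 = 0.
\end{align}
The series converge absolutely, as $\rho$ lies between the minimum and the maximum of $p/Q$.

\subsection{From equal ratios to equal encodings}

\begin{lemma} \label{lemma:average}
Let $\kappa$ solve \eqref{eq:iib} for some $\lambda$. If $r(a) = r(b)$, then $\kappa_a = \kappa_b$.
\end{lemma}

\begin{proof}
Suppose that $\kappa_a \neq \kappa_b$. Let $\kappa'$ be obtained from $\kappa$ by replacing both $\kappa_a$ and $\kappa_b$ with
\begin{align*}
  m := \frac{p(a)\kappa_a + p(b)\kappa_b}{p(a)+p(b)} = \frac{\tp(a)\kappa_a + \tp(b)\kappa_b}{\tp(a)+\tp(b)},
\end{align*}
where the two expressions agree because $r(a) = r(b)$. The first one shows that $\kappa'(p) = \kappa(p)$, and the second one that $\kappa'(\tp) = \kappa(\tp)$. So $\kappa'$ satisfies the constraint in \eqref{eq:iib}, and only the terms $z = a,b$ change in the cost \eqref{eq:cost}. By strict convexity,
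\begin{align*}
  \big(p(a)+p(b)\big) \, D(m\|\kappa(p)) < p(a) \, D(\kappa_a\|\kappa(p)) + p(b) \, D(\kappa_b\|\kappa(p)).
\end{align*}
Thus $\kappa'$ costs less than $\kappa$, a contradiction.
\end{proof}

\subsection{From equal encodings to equal ratios}

\begin{lemma} \label{lemma:shift}
Let $\kappa$ satisfy $D(\kappa(p)\|\kappa(\tp)) = D(p\|\tp)$. If $\kappa_a = \kappa_b$, then $r(a) = r(b)$.
\end{lemma}

\begin{proof}
For small $\epsilon$ of either sign, $\tp_\epsilon := \tp + \epsilon(\delta_a - \delta_b)$ is a fully supported distribution, and $\kappa(\tp_\epsilon) = \kappa(\tp)$ because $\kappa_a = \kappa_b$. By data processing,
\begin{align*}
  D(p\|\tp_\epsilon) \geq D(\kappa(p)\|\kappa(\tp_\epsilon)) = D(\kappa(p)\|\kappa(\tp)) = D(p\|\tp).
\end{align*}
Thus $\epsilon \mapsto D(p\|\tp_\epsilon)$ has a local minimum at $0$, so that
\[
  0 = \frac{d}{d\epsilon} D(p\|\tp_\epsilon) \Big|_{\epsilon=0} = -\frac{p(a)}{\tp(a)} + \frac{p(b)}{\tp(b)} = r(b) - r(a). \qedhere
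\]
\end{proof}

\subsection{End of the proof}
\label{apd:conclusion}

Evaluated at input $x$ and output $\tau(y)$, the equation in Definition \ref{def:equivariance} reads $p(\tau(y)|\sigma(x)) = p(y|x)$. Moreover, as $p(Y)$ is uniform, \eqref{eq:ratio} becomes $r(x,y) = |\Ycal| \, p(y|x)$. Therefore
\begin{align*}
  (\sigma,\tau) \text{ is an equivariance} \quad
  &\Leftrightarrow \quad \forall (x,y), \ \ r(\sigma(x),\tau(y)) = r(x,y) \\
  &\Leftrightarrow \quad \forall (x,y), \ \ \kappa_{(\sigma(x),\tau(y))} = \kappa_{(x,y)} \\
  &\Leftrightarrow \quad \kappa \circ (\sigma \otimes \tau) = \kappa,
\end{align*}
where the second line uses Lemma \ref{lemma:average} for ``$\Rightarrow$'', and Lemma \ref{lemma:shift} for ``$\Leftarrow$''; the latter applies because $\lambda = I(X;Y) = D(p\|\tp)$. This proves Theorem \ref{th:main}. The implications ``$\Rightarrow$'' hold for every $\lambda$, which proves Corollary \ref{cor:soft}. \qed

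\section{The solutions for $\lambda = I(X;Y)$, as a by-product}
\label{apd:explicit}

This appendix plays no role in the proof of Theorem \ref{th:main}. It recovers the classification of \citet[Corollary 9]{charvin2023}, along the lines of the sufficiency argument mentioned in the introduction.

\begin{proposition} \label{prop:explicit}
A channel $\kappa$ solves \eqref{eq:iib} with $\lambda = I(X;Y)$ if and only if, for all $a$ and $b$:
\begin{enumerate}
  \item[$(i)$] $\kappa_a$ and $\kappa_b$ have disjoint supports whenever $r(a) \neq r(b)$;
  \item[$(ii)$] $\kappa_a = \kappa_b$ whenever $r(a) = r(b)$.
\end{enumerate}
In particular, labelling the values of $r$ with distinct integers yields a solution.
\end{proposition}

\begin{proof}
The constraint means that \eqref{eq:dpi} is an equality for $Q = \tp$, i.e., that $\rho(t) = r(z)$ whenever $\kappa_z(t) > 0$. As $\rho(t)$ is a weighted mean of those $r(z)$ for which $\kappa_z(t) > 0$, this is equivalent to $(i)$. So every solution satisfies $(i)$, and it satisfies $(ii)$ by Lemma \ref{lemma:average}.

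Conversely, let $R := r(X,Y)$. For any channel satisfying the constraint, $(i)$ makes $R$ a function of $T$, so the cost is at least $I(R;T) = H(R)$. If $(ii)$ holds too, then $\kappa(p) = p(R = r(z)) \, \kappa_z$ on the support of $\kappa_z$. The cost \eqref{eq:cost} is then $-\sum_z p(z) \log p(R = r(z)) = H(R)$, which is minimal.
\end{proof}

\begin{remark}
Without full support, the encodings of the zero-probability points still matter, because they contribute to $\kappa(\tp)$. They can thus not be chosen arbitrarily, as Theorem 8 of \citet{charvin2023} allows. For instance, if $X = Y$ is a uniform bit, a constant channel has the form described there, but it yields a divergence of $0$ instead of $\log 2$. This does not affect their Corollary 9 or their main theorem, which both assume full support.
\end{remark}

\end{document}
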